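# A SHORT CONVERGENCE PROOF FOR AN ACTIVE SET METHOD WITH BOUND CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Friedlander and Martínez gave an active set algorithm for maximizing a concave function with Lipschitz continuous gradient on a bounded box. They proved that it either stops at a maximizer, or eventually stays in one face whose closure contains a maximizer and accumulates only at maximizers. We give a short, self-contained proof of this theorem under the same hypotheses. A count of the faces shows first that the iterates settle in one of them. Optimality then follows from three inequalities.*

Keywords: Active set methods; bound constraints; concave maximization; global convergence.

**Résumé.** — *Nous donnons une preuve courte du théorème de convergence de Friedlander et Martínez pour leur méthode de contraintes actives, appliquée à une fonction concave à gradient lipschitzien sur un pavé borné. Un dénombrement montre d'abord que les itérés se fixent dans une face. L'optimalité résulte ensuite de trois inégalités.*

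Mots clés : Contraintes actives; contraintes de bornes; maximisation concave; convergence globale.

## 1. INTRODUCTION

We are concerned with the maximization of a smooth concave function on a box. An active set method for this problem works on one face at a time, and must decide when to release some bounds. For quadratic functions it can first solve the problem on the current face (*see* [9, 10]), but in general this cannot be done in finitely many steps.

Friedlander and Martínez [6] found a computable test under which a step along the "chopped gradient" improves on every point of the current face. Their main result [6, Theorem 2.1] assumes a bounded box and a Lipschitz gradient, but no nondegeneracy. It says that the algorithm identifies an optimal face in finitely many iterations and that its accumulation points are optimal. The proof takes seven lemmas. It shows by nested subsequences that every nonoptimal face is left, and by induction on the dimension that every such face is eventually left for good.

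Later work treats other algorithms. The same authors [7] relaxed the test so that a face may be revisited finitely often, and quadratic problems were studied in [4, 8]. For nonconcave functions, Birgin and Martínez [3] distinguish whether the leaving iterations are finite or infinite in number, and in the finite case reduce the analysis to a single face. Birgin, Grapiglia and Marcondes [2] bound the time needed to reach approximate stationarity by counting iterations with sufficient decrease.

In this paper we prove the theorem of [6], under its original hypotheses, by reversing the order of the argument. We show that the iterates settle in *some* face before asking whether that face is optimal. On that face the leaving test fails at every iteration. This failure, together with the gain from the line search, forces the optimality gap to zero.

The individual tools are known, and we prove all that we use. The non-returning property and the ascent of boundary steps, Lemma 2.2 (a) and (b), come from [6]. The line search estimate is the classical one going back to Armijo [1] (*see* also [2, Lemmas 2.2 and 2.3]). The reduction to one face is in the spirit of [3], and bounding the gap by a linearization is the idea of Frank and Wolfe [5]. Our contribution is the arrangement, which makes the subsequence analysis, the induction and the optimality lemma of [6] unnecessary.

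## 2. MAIN RESULTS

### General hypotheses

Let $l,u\in\mathbb R^n$ with $l<u$. The problem is

$$\text{Maximize } f(x)\quad\text{s. t. } x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{2.1}$$

where $f$ is concave and continuously differentiable on $\Omega$. Its gradient $g$ is Lipschitz on $\Omega$ with constant $L>0$ in the Euclidean norm. Integration along a segment gives

$$f(x+s)-f(x)\ge\langle g(x),s\rangle-\tfrac L2\|s\|^2\qquad\text{for } x,\ x+s\in\Omega.\tag{2.2}$$

A coordinate $i$ is *free* at $x\in\Omega$ if $l_i<x_i<u_i$, and *fixed* otherwise. Prescribing for each coordinate whether it is free, equal to $l_i$ or equal to $u_i$ divides $\Omega$ into $3^n$ convex sets, the (open) *faces*. A face $F$ has closure $\bar F$ and diameter $D_F$. Its dimension is its number of free coordinates.

Define the *internal gradient* $p(x)$ and the *chopped gradient* $q(x)$ by

$$p(x)_i=\begin{cases}g(x)_i&\text{if } i \text{ is free at } x,\\0&\text{otherwise,}\end{cases}$$

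$$q(x)_i=\begin{cases}g(x)_i&\text{if } (x_i=l_i,\ g(x)_i>0)\text{ or }(x_i=u_i,\ g(x)_i<0),\\0&\text{otherwise.}\end{cases}$$

In [6], the vectors $p$, $q$ and $p+q$ are written $g_I$, $g_I^C$ and $g_P$. Note that $\langle g,p\rangle=\|p\|^2$ and $\langle g,q\rangle=\|q\|^2$.

LEMMA 2.1: *For all $x,y\in\Omega$,*

$$f(y)-f(x)\le\langle p(x)+q(x),\,y-x\rangle.\tag{2.3}$$

*Proof:* By concavity, $f(y)-f(x)\le\langle g(x),y-x\rangle$. Passing from $g$ to $p+q$ deletes only terms $g(x)_i(y_i-x_i)$ with $x_i=l_i$, $g(x)_i<0$, or with $x_i=u_i$, $g(x)_i>0$. These terms are nonpositive. ∎

We now state the algorithm of [6].

### Algorithm 2.1

Fix $0<\sigma<2/L$, $M>\sigma$, $\theta_1,\theta_2\in(0,1)$ and $x^0\in\Omega$. Let $\bar\alpha=\min_i(u_i-l_i)$. Given $x=x^k$ in the face $F$, write $p=p(x)$ and $q=q(x)$. Stop if $p+q=0$. Otherwise set $\alpha=\min\{\bar\alpha,\|q\|/L\}$ and take one of the following steps.

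*Leaving step:* If

$$\tfrac L2\alpha^2>D_F\|p\|,\tag{2.4}$$

set $x^{k+1}=x+\alpha q/\|q\|$.

*Boundary step:* If (2.4) fails and $x+\sigma p\notin F$, set $x^{k+1}=x+\bar\lambda p$, where $\bar\lambda=\max\{\lambda\ge0\mid x+\lambda p\in\Omega\}$.

*Inner step:* In the remaining case, choose any $d$ (for example, $\sigma p$) such that

$$x+d\in F,\qquad\sigma\|p\|\le\|d\|\le M\|p\|,\qquad\langle p,d\rangle\ge\theta_1\|p\|\,\|d\|.\tag{2.5}$$

Starting from $s=d$, multiply $s$ by arbitrary factors in $[0.1,0.9]$ until

$$f(x+s)-f(x)\ge\theta_2\langle p,s\rangle,\tag{2.6}$$

and set $x^{k+1}=x+s$.

*Remark:* This is exactly Algorithm 2.1 of [6]. Its Steps 1–4 form the leaving step, the tests in Steps 2 and 4 being (2.4) for $\alpha=\|q\|/L$ and $\alpha=\bar\alpha$ respectively. Step 5 selects between the boundary step (Step 12) and the inner step (Steps 6–11).

LEMMA 2.2: *If the algorithm does not stop at $x=x^k\in F$, then $x^{k+1}$ is a well defined point of $\Omega$ and $f(x^{k+1})>f(x)$. Moreover:*

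(a) *after a leaving step, $f(x^{k+1})>f(y)$ for all $y\in\bar F$;*

(b) *after a boundary step, $x^{k+1}$ lies in a face of smaller dimension than $F$;*

(c) *after an inner step, $x^{k+1}\in F$ and $f(x^{k+1})-f(x)\ge c\|p\|^2$, where $c>0$ depends only on $\sigma,\theta_1,\theta_2,L$.*

*Proof:* (a) By (2.4), $\alpha>0$, so $q\ne0$. The step moves only fixed coordinates, each towards its opposite bound and by at most $\bar\alpha$. Hence $x^{k+1}\in\Omega$. For $y\in\bar F$ we have $\langle q,y-x\rangle=0$. Using in turn (2.2), $\|q\|\ge L\alpha$, (2.4) and (2.3), we get

$$f(x^{k+1})-f(x)\ \ge\ \alpha\|q\|-\tfrac L2\alpha^2\ \ge\ \tfrac L2\alpha^2\ >\ D_F\|p\|\ \ge\ f(y)-f(x).$$

In the other two cases $p\neq0$, since $p=0$ would give $q\ne0$ and hence (2.4).

(b) The point $x+\lambda p$ moves only in free coordinates. It stays in $F$ until one of them reaches a bound, which happens at $\lambda=\bar\lambda>0$. Thus the dimension drops. Since $x+\sigma p\notin F$, we have $\bar\lambda\le\sigma<2/L$, and (2.2) gives

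$$f(x^{k+1})-f(x)\ge\bar\lambda\left(1-\tfrac L2\bar\lambda\right)\|p\|^2>0.$$

(c) Every trial point $x+s$ lies in the convex set $F$, so $\langle g(x),s\rangle=\langle p,s\rangle\ge\theta_1\|p\|\,\|s\|$. By (2.2),

$$f(x+s)-f(x)-\theta_2\langle p,s\rangle\ \ge\ \|s\|\left((1-\theta_2)\theta_1\|p\|-\tfrac L2\|s\|\right).$$

Hence (2.6) holds whenever $\|s\|\le\kappa\|p\|$, where $\kappa=2\theta_1(1-\theta_2)/L$, and the search terminates. The accepted $s$ is either $d$ or at least one tenth of a rejected trial step, so $\|s\|\ge\min\{\sigma,\kappa/10\}\|p\|$. Now (2.6) gives (c) with $c=\theta_1\theta_2\min\{\sigma,\kappa/10\}$. ∎

THEOREM 2.1: *Under the general hypotheses, Algorithm 2.1 either stops at a global optimum of (2.1) or generates an infinite sequence with the following properties:*

(i) *there are a face $F$ and an index $k_0$ such that $x^k\in F$ for all $k\ge k_0$, and $\bar F$ contains a global optimum;*

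(ii) *every accumulation point of $(x^k)$ is a global optimum.*

*Proof:* If the algorithm stops, then $p+q=0$, and the last iterate is optimal by (2.3). Suppose that it does not stop.

The values $f(x^k)$ increase, so by Lemma 2.2 (a) a face is never visited again after a leaving step from it. There are therefore at most $3^n$ leaving steps. Once they are over, the dimension of the current face never rises, and it falls at each boundary step. Hence, from some index $k_0$ on, all steps are inner steps and the iterates lie in one face $F$.

Write $p_k=p(x^k)$ and $q_k=q(x^k)$, and let $x^*$ maximize $f$ on the compact set $\Omega$. For $k\ge k_0$, Lemma 2.2 (c), the failure of (2.4), and (2.3) give, respectively,

$$\begin{aligned}
c\,\|p_k\|^2&\le f(x^{k+1})-f(x^k),\\
\tfrac L2\left(\min\{\bar\alpha,\|q_k\|/L\}\right)^2&\le D_F\|p_k\|,\\
0\le f(x^*)-f(x^k)&\le\|p_k+q_k\|\operatorname{diam}\Omega.
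\end{aligned}$$

Since $f(x^k)$ is increasing and bounded, the first line gives $p_k\to0$. The second then gives $q_k\to0$, and the third gives $f(x^k)\to f(x^*)$. By continuity, every accumulation point is optimal. By compactness, there is one in $\bar F$. ∎

## 3. IMPLEMENTABLE VARIANTS

The proof also covers the practical modifications proposed in [6]. Theorem 2.1 remains true under any combination of the following changes.

(1) When (2.4) holds, $x^{k+1}$ may be any point of $\Omega$ with $f(x^{k+1})>f(x)+D_F\|p\|$. The proof of Lemma 2.2 (a) shows that such a point exists and that it improves on all of $\bar F$.

(2) At any iteration, $x^{k+1}$ may be any point with a larger function value in a face of smaller dimension. In the proof of the theorem, such an iteration is counted as a boundary step.

(3) In (2.5), the upper bound $M\|p\|$ may be omitted, since it was never used, and $x+d\in F$ may be weakened to $x+d\in\bar F$. The estimate in Lemma 2.2 (c) is unchanged. If the new iterate lies in $\bar F\setminus F$, the iteration falls under (2).

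Changes (1) and (2) are those of the two remarks following Theorem 2.1 of [6]. Changes (1) and (3) cover Algorithm 2.2 of [6], whose inner directions are understood to be parallel to the current face.

## 4. FINAL REMARKS

The saving over [6] has three sources.

- Counting the leaving steps does not require knowing which faces are optimal. This removes the induction of [6, Lemma 2.7].
- The bound in Lemma 2.2 (c) holds at every inner step. This removes the five nested index sets, the case distinction and the mean value argument of [6, Lemma 2.6], which is needed there a second time to prove the theorem.
- The single inequality (2.3) gives the stopping criterion, the non-returning property and optimality in the limit. This removes [6, Lemma 2.1] and all passages to the limit in the optimality conditions.

We know of no shorter proof of this theorem. Our detailed comparison is with [6] only, since the later papers cited above analyze different algorithms, and our account of [7] rests on its abstract.

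## REFERENCES

1. L. Armijo, *Minimization of Functions Having Lipschitz Continuous First Partial Derivatives*, Pacific J. Math., Vol. 16, 1966, pp. 1-3.
2. E. G. Birgin, G. N. Grapiglia and D. S. Marcondes, *Active-Set Newton-MR Methods for Nonconvex Optimization Problems with Bound Constraints*, arXiv:2508.20967, 2025.
3. E. G. Birgin and J. M. Martínez, *Large-Scale Active-Set Box-Constrained Optimization Method with Spectral Projected Gradients*, Comput. Optim. Appl., Vol. 23, 2002, pp. 101-125.
4. Z. Dostál, *Box Constrained Quadratic Programming with Proportioning and Projections*, SIAM J. Optim., Vol. 7, 1997, pp. 871-887.
5. M. Frank and P. Wolfe, *An Algorithm for Quadratic Programming*, Naval Res. Logist. Quart., Vol. 3, 1956, pp. 95-110.
6. A. Friedlander and J. M. Martínez, *On the Numerical Solution of Bound Constrained Optimization Problems*, RAIRO Rech. Opér., Vol. 23, 1989, pp. 319-341.
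7. A. Friedlander and J. M. Martínez, *New Algorithms for Maximization of Concave Functions with Box Constraints*, RAIRO Rech. Opér., Vol. 26, 1992, pp. 209-236.
8. A. Friedlander and J. M. Martínez, *On the Maximization of a Concave Quadratic Function with Box Constraints*, SIAM J. Optim., Vol. 4, 1994, pp. 177-192.
9. D. P. O'Leary, *A Generalized Conjugate Gradient Algorithm for Solving a Class of Quadratic Programming Problems*, Linear Algebra Appl., Vol. 34, 1980, pp. 371-399.
10. B. T. Polyak, *The Conjugate Gradient Method in Extremal Problems*, USSR Comput. Math. and Math. Phys., Vol. 9, 1969, pp. 94-112.
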